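\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\mbox{}\hfill$\Box$\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]

\begin{document}
\title{A simple deterministic cache oblivious merge sort\\ for a known number of cores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the sorting theorem of Sharma and Sen for multicores with private caches. Suppose that $p$ synchronous cores have caches of size $M$ with blocks of size $B$, where $M\ge B^2$ and $n\ge Mp$. An algorithm that knows $n$ and $p$, but neither $M$ nor $B$, sorts $n$ keys in time $O(\frac np\log n+\log n\log\log n)$ with $O(\frac nB\log_M n)$ misses in total, block misses included. The original bounds are expected and need $M\ge B^{2+2/31}$; ours are deterministic. The algorithm is a single loop of multiway merges in which every core always owns the same segment of the array. The only result used without proof for sorting is sequential funnelsort, which the original proof also uses. With a standard tangent search, the same bounds follow for planar convex hulls and for intersecting half-planes with a given interior point.
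\end{abstract}

\section{Introduction}
The private-cache multicore model has $p$ numbered cores and a shared memory divided into blocks of $B$ words. Each core has a constant number of registers and an ideal cache of $M\ge2$ words. As in the PRAM and Parallel External Memory (PEM) models, the cores advance in synchronous steps. Memory accesses are charged in two ways.
\begin{enumerate}
\item \textbf{Cache misses:} A core pays one miss to access a block of which it holds no valid copy. A write invalidates the copies held by other cores. Many cores may read a block together, each paying at most one miss.
\item \textbf{Block misses:} If a block is written while other cores are accessing it, they contend for it, and $x$ simultaneous writers can cost $\Theta(x^2)$ misses. We call this situation a \emph{conflict}. Our algorithms have no conflicts, so no access costs more than one miss.
\end{enumerate}
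We measure the \emph{time}, which is the number of parallel steps, and the total number of \emph{misses} of all cores. Following Sharma and Sen~\cite{SS}, an algorithm is \emph{cache oblivious} if it may depend on $n$ and $p$ but not on $M$ or $B$. It is \emph{resource oblivious} if it does not depend on $p$ either.

\subsection{Previous Related Work}
On one core, the funnelsort of Frigo et al.~\cite{FLPR} is cache oblivious and optimal in time and misses. Arge et al.~\cite{AGNS} gave a cache aware merge sort for the PEM model. Blelloch et al.~\cite{BGS} obtained a cache oblivious sort of polylogarithmic depth, and Ramachandran and Shi~\cite{RS} gave sorts that are also data oblivious. Tang and Gao~\cite{TG} analyzed a cache oblivious sample sort for known $p$ in a restricted range, without counting block misses.

Cole and Ramachandran~\cite{CR} reached depth $O(\log n\log\log n)$ with their deterministic, resource oblivious algorithm SPMS. It makes two batches of recursive calls on merging problems whose sizes depend on the data, and its multicore bounds need further analyses of block misses and of the scheduler. Sharma and Sen~\cite[Theorem~3.1]{SS} proposed a randomized sample sort as a simpler route when $p$ is known. Their recursion contains a second recursion for partitioning, and it relies on sampling estimates, prefix sums, matrix transposition and repeated reallocation of cores. The table compares these two results with ours; $S$ is the number of steals made by the scheduler.

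\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}\hline
Source & Time & Misses & Conditions\\ \hline
\cite{CR} & work $O(n\log n)$, & $O(\frac nB\log_M n+\frac MB S)$ & $M=\Omega(B^2)$,\\
 & depth $O(\log n\log\log n)$ & & $p$ unknown\\ \hline
\cite{SS} & $O(\frac np\log n+\log n\log\log n)$, & $O(\frac nB\log_M n)$, & $M\ge B^{2+2/31}$,\\
 & expected & expected & $n\ge Mp$, $p$ known\\ \hline
Theorem~\ref{main} & $O(\frac np\log n+\log n\log\log n)$, & $O(\frac nB\log_M n)$, & $M\ge B^2$,\\
 & worst case & worst case & $n\ge Mp$, $p$ known\\ \hline
\end{tabular}
\end{center}

The algorithm closest to ours in structure is the PRAM sort of Sajith, Panda and Senko~\cite{SPS}, which builds on earlier work of Sajith and Saxena. It also repeats $k$-way merges by ranking regular samples with a doubly logarithmic merge and then sorting small pieces. Those pieces have unequal sizes and are placed by prefix sums. Regular sampling appears in Shi and Schaeffer~\cite{ShiS}, and a fan-in chosen from $n/p$ appears in Goodrich~\cite{Goodrich} and in~\cite{AGNS}. Doubly logarithmic merging is due to Valiant~\cite{Valiant}, Borodin and Hopcroft~\cite{BH} and Kruskal~\cite{Kruskal}. We reprove it using the co-ranks of Akl and Santoro~\cite{AS} and Siebert and Tr\"aff~\cite{ST}.

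\subsection{Our Work}
We combine these known ideas in a way that leaves very little to analyze. Two observations are responsible.

First, the hypotheses give $B\le\sqrt{n/p}$, a bound that the algorithm knows. It can therefore take so few samples that we may charge a miss for \emph{every} operation on them. The part of the algorithm in which cores cooperate needs no locality at all.

Second, the input of a merge need not be partitioned. Each core reads a \emph{window} of at most three times its share of the keys, sorts it, and keeps a fixed part. The windows overlap, but the parts kept are exactly the consecutive segments of the output. So sizes never become uneven, and no prefix sums or processor allocation are needed.

Sections~\ref{basic}--\ref{windows} contain the whole proof of the sorting theorem. Section~\ref{hull} derives the planar hull theorem of~\cite{SS} from it. We do not treat their three-dimensional corollary or their method for estimating an unknown $p$.

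\section{Some basic algorithms}\label{basic}
Assume throughout that $M\ge B^2$ and $n\ge Mp$. Logarithms are binary, and are taken to be at least $1$ inside $O(\cdot)$. Let $k$ be the least power of two with $k^4\ge 2n/p$, and put
\[ t=k^3,\qquad K=k^4 . \]
Then $k\ge2$ and $M\le K<32n/p$. In particular
\begin{equation}\label{key}
B\le k^2\le K/B .
\end{equation}
Let $P\ge1$ be the least power of two with $PK\ge n$, and let $N=PK$. Then $P\le p$ and $N<32n$. We use $P$ cores and an array $A$ of $P$ \emph{segments}, one for each core, each holding $K$ keys. We pad the input with $+\infty$ and break ties by original position, so that all keys are distinct. Each core also has a private workspace. Gaps of $k^2$ words ensure that different arrays and workspaces share no block.

\subsection{Contiguous reads and writes}
\begin{lem}\label{copy}
While $A$ is not being written, a core can copy $h$ intervals of $A$ of total length $O(K)$ to its workspace in time $O(h+K)$ with $O(h+K/B)$ misses. All cores can overwrite their segments from their workspaces together, in time $O(K)$ and with $O(K/B)$ misses each.
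\end{lem}
\begin{proof}
An interval of length $\ell$ meets $O(1+\ell/B)$ blocks. For writing, the cores go from left to right at the same pace. A block that straddles two segments is used by one core during its first $B$ writes and by the other during its last $B$ writes. These periods are disjoint, because $K\ge4B$.
\end{proof}

\subsection{Small computations}
A \emph{table} is an array whose words are stored $k^2$ locations apart. By~(\ref{key}), each of its words has a block to itself. (Similar spacing is used in the brute-force sort of~\cite{SS}.) A \emph{stage} is a list of constant-time \emph{tasks}, each determined by its index in the list. A task reads data written before the stage and writes table entries, and no two tasks of a stage write the same entry. The number of tasks in a stage depends only on $n$ and $p$.

\begin{lem}\label{tasks}
A sequence of $D$ stages with $W$ tasks in all takes time $O(W/P+D)$ and $O(W)$ misses.
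\end{lem}
\begin{proof}
As in Brent's scheduling principle, execute each stage in batches of $P$ tasks. In a batch, perform all reads before any write. Simultaneous writes go to different entries, hence to different blocks. So there is no conflict, and each of the $O(W)$ accesses costs at most one miss.
\end{proof}

\subsection{Sorting on one core}
\begin{fact}[Funnelsort~\cite{FLPR}]\label{funnel}
If $M\ge B^2$, one core can sort $m$ keys deterministically, without knowing $M$ or $B$, in time $O(m\log m)$ with $O(1+\frac mB(1+\log_M m))$ misses.
\end{fact}
We use this only for $m\le3K$. Since $K\ge M$, the cost is $O(K\log K)$ time and $O(\frac KB\log_M K)$ misses.

\section{Multiway Merge Sort}
Our framework is bottom-up merge sort. First every core sorts its own segment, which gives $P$ sorted \emph{runs}. Then each \emph{round} forms groups of $k$ consecutive runs, or one group if fewer than $k$ remain, and merges every group into a single run. At all times the runs have equal length, and their number is a power of two.

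\subsection{Adaptation into Multicore}
\begin{thm}\label{main}
Let $M\ge B^2$ and $p\le n/M$. On $p$ synchronous cores, a deterministic comparison algorithm that knows only $n$ and $p$ sorts $n$ keys in time $O(\frac np\log n+\log n\log\log n)$ with $O(\frac nB\log_M n)$ misses in total, block misses included.
\end{thm}

\noindent\textbf{Proof:} We describe one round. Consider a group of runs $R_1,\dots,R_h$, where $h\le k$, and number the cores that own its segments $1,\dots,g$. The \emph{samples} of a run are its keys at positions $t,2t,3t,\dots$, so there are $k$ samples in each segment. For $0\le i\le g$ define
\[ c_j(i)=\text{the number of samples of $R_j$ among the $ik$ smallest samples of the group,} \]
and let $c_j(-1)=0$. All groups perform the following steps together. Each step is allotted its worst-case time, so it ends everywhere before the next begins.
\begin{enumerate}
\item \textbf{(Merge the samples)} Copy the $h$ sorted lists of samples into tables, and merge them in pairs along a complete binary tree, using Lemma~\ref{merge}. At each internal node that lemma also gives a table $f$, where $f(d)$ counts how many of the $d$ smallest samples of the node come from its left child.

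\item \textbf{(Locate)} Core $i$ computes $c_j(i)$ for all $j$ by walking down the tree. It gives the number $ik$ to the root, and a node that receives $d$ passes $f(d)$ to its left child and $d-f(d)$ to its right child. Leaf $j$ then receives $c_j(i)$. The core finds all $c_j(i-2)$ in the same way.

\item \textbf{(Sort a window)} Core $i$ copies to its workspace the window
\begin{equation}\label{win}
W_i=\bigcup_{j=1}^{h}R_j\big[\,t\,c_j(i-2)+1\ \ldots\ t\,c_j(i)+t\,\big],
\end{equation}
omitting positions past the end of a run, and sorts it by funnelsort.

\item \textbf{(Write)} Core $i$ overwrites its segment with the keys at positions $K+1,\dots,2K$ of its sorted window, or at positions $1,\dots,K$ if $i=1$.
\end{enumerate}
Lemma~\ref{window} shows that $|W_i|\le3K$, and that core $i$ writes exactly the keys of ranks $(i-1)K+1,\dots,iK$ in the group. So the round merges the group.

\subsection{Detailed Analysis}
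There are $Pk$ samples over all groups, and the trees have at most $\log k$ levels of merges. By Lemma~\ref{merge}, a level consists of $O(Pk)$ tasks in $O(\log\log n)$ stages. Lemma~\ref{tasks} then gives the cost of Step~1. Step~2 takes $O(k)$ operations on each core and writes only to workspaces. Steps~3 and~4 are covered by Lemma~\ref{copy} and Fact~\ref{funnel}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|}\hline
Step & Time & Total misses\\ \hline
1 & $O(k\log k+\log k\log\log n)$ & $O(Pk\log k)$\\
2 & $O(k)$ & $O(Pk)$\\
3, 4 & $O(K\log K)$ & $O(Pk+P\frac KB\log_M K)$\\ \hline
\end{tabular}
\end{center}
By~(\ref{key}) we have $k\log k\le K/B$. Hence a round takes time $O((K+\log\log n)\log K)$ and incurs $O(\frac NB\log_M K)$ misses. The initial sorting of segments obeys the same bounds. Counting it as a round, the number of rounds is
\[ 1+\lceil\log_k P\rceil\ \le\ \log_k N\ =\ \frac{4\log N}{\log K}. \]
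The totals are therefore $O((K+\log\log n)\log N)$ time and $O(\frac NB\log_M N)$ misses. Since $K=O(n/p)$ and $N=O(n)$, the theorem follows from the two lemmas proved next.\hfill$\Box$

\section{Merging algorithm}
Let $X$ and $Y$ be sorted arrays of $m/2$ keys each, where $m$ is a power of two and all keys are distinct. For $0\le d\le m$, let $f(d)$ be the number of keys of $X$ among the $d$ smallest keys of $X\cup Y$. We compute $f$ on finer and finer grids.

\begin{lem}\label{merge}
Tables holding $f$ and the merge of $X$ and $Y$ can be computed by $O(m)$ tasks in $O(\log\log m)$ stages.
\end{lem}
\begin{proof}
Read $X[i]$ and $Y[i]$ as $-\infty$ for $i<1$ and as $+\infty$ for $i>m/2$. A key $X[i]$ is among the $d$ smallest exactly when at most $d-i$ keys of $Y$ precede it. So
\[ f(d)\ge i\iff X[i]<Y[d-i+1], \]
and our convention makes this true for every integer $i$. Thus a guess about $f(d)$ can be checked in constant time.

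For a power of two $s\le m$, let the table $F_s$ hold, for each multiple $d$ of $s$ in $[0,m]$, the value $f(d)$ rounded down to a multiple of $s$. Then $F_m$ is zero and $F_1=f$. One stage takes us from $s=2^e>1$ to $s'=2^{\lfloor2e/3\rfloor}$, as follows. Let $d$ be a multiple of $s'$, and round it down to a multiple $d_0$ of $s$. Since $f$ grows by $0$ or $1$ at each step,
\[ F_s[d_0]\le f(d)<F_s[d_0]+2s. \]
For each of the $2s/s'$ multiples $i$ of $s'$ in this range, one task checks whether $i\le f(d)<i+s'$. Exactly one succeeds, and it writes $F_{s'}[d]=i$.

This stage has $(m/s'+1)\cdot2s/s'=O(m\,2^{-e/3})$ tasks. The exponents $e$ of different stages are distinct positive integers, so there are $O(m)$ tasks in all. Each stage reduces $e$ by at least a third, so there are $O(\log\log m)$ stages. A last stage of $m$ tasks writes the merged array, whose $d$th key is $\max\{X[f(d)],\,Y[d-f(d)]\}$.
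\end{proof}

\section{Dividing the runs into windows}\label{windows}
\begin{lem}\label{window}
The window $W_i$ of~(\ref{win}) has at most $3K$ keys. The keys of ranks $(i-1)K+1,\dots,iK$ in the group belong to $W_i$. Their ranks in $W_i$ are $K+1,\dots,2K$ if $i\ge2$, and $1,\dots,K$ if $i=1$.
\end{lem}
\begin{proof}
Let $S_i$ be the set of the $iK$ smallest keys of the group, or all its keys if $i>g$. Let $L_i$ consist of the first $t\,c_j(i)$ keys of each run $R_j$. Obtain $U_i$ from $L_i$ by adding the next $t$ keys of every run that has any left. Then $W_i=U_i\setminus L_{i-2}$, and for $0\le i\le g$,
\[ |L_i|=t\cdot ik=iK,\qquad |U_i|\le iK+ht\le(i+1)K . \]
Let $Z$ be the set of keys not exceeding the $(ik)$th smallest sample, with $Z=\emptyset$ for $i=0$. It contains the first $c_j(i)$ samples of $R_j$ and no later one, so $L_i\subseteq Z\subseteq U_i$. Hence $iK\le|Z|\le(i+1)K$. As $Z$ is an initial part of the sorted order, $S_i\subseteq Z\subseteq S_{i+1}$. We conclude that $L_i\subseteq S_{i+1}$ and $S_i\subseteq U_i$.

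Together with $L_{-1}=\emptyset$, this gives for $1\le i\le g$
\[ L_{i-2}\subseteq S_{i-1}\subseteq S_i\subseteq U_i . \]
So $|W_i|\le(i+1)K-(i-2)K=3K$. In sorted order, $W_i$ begins with $S_{i-1}\setminus L_{i-2}$ and continues with $S_i\setminus S_{i-1}$. The first of these sets has $K$ keys if $i\ge2$, and is empty if $i=1$.
\end{proof}
This completes the proof of Theorem~\ref{main}.

\section{Convex Hull construction}\label{hull}
Once the points are sorted, the same accounting applies to the multiway hull algorithm of Atallah and Goodrich~\cite{AG} and Aggarwal et al.~\cite{ACGOY}. Browne et al.~\cite{BCTZ} give a cache oblivious algorithm for presorted points in the binary-forking model. Arithmetic on coordinates has unit cost, and we use one more sequential result.

\begin{fact}[Overmars and van Leeuwen~\cite{OvL}]\label{tangent}
Given arrays holding two upper hulls that have at most $m$ vertices and are separated by a vertical line, their common upper tangent can be found in $O(\log m)$ steps with $O(1)$ working variables.
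\end{fact}

\begin{thm}\label{planar}
Under the assumptions of Theorem~\ref{main}, and within its deterministic bounds, we can compute the convex hull of $n$ points in the plane. The same holds for the intersection of $n$ half-planes, given a point in its interior.
\end{thm}
\begin{proof}
For half-planes, move the given point to the origin and write them as $\langle a_i,z\rangle\le1$. By polarity, the non-redundant half-planes correspond, in order, to the nonzero vertices of the hull of $\{0,a_1,\dots,a_n\}$. So it suffices to treat points. We compute the upper hull; the lower hull is symmetric, and Lemma~\ref{copy} joins the two.

Sort the points lexicographically, and ignore any point whose successor has the same $x$-coordinate. Each core replaces its segment by the upper hull of that segment. Graham's scan does this with one pass and one stack, in time $O(K)$ and with $O(K/B)$ misses.

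Suppose now that the segments form consecutive sets of $q$, each storing its upper hull, or \emph{chain}, at its left end, with the lengths in a table. Initially $q=1$. While $q<P$, a round joins the chains in groups of $r=\min\{kq,P/q\}$ and replaces $q$ by $qr$. Put $\lambda=\log(kq)$. A chain has at most $qK\le(kq)^4$ vertices, so each search below takes $O(\lambda)$ steps. Let $H_1,H_2,\dots$ be the nonempty chains of a group, from left to right.
\begin{enumerate}
\item For all $a<b$, find the slope $\sigma_{ab}$ of the common upper tangent of $H_a$ and $H_b$ by Fact~\ref{tangent}. Over all groups there are at most $Pr/q\le Pk$ pairs.

\item By tournaments, compute the open intervals $J_a=(\max_{b>a}\sigma_{ab},\ \min_{b<a}\sigma_{ba})$, where a missing bound is infinite. For $a<b$, the difference $\max_{H_a}(y-\sigma x)-\max_{H_b}(y-\sigma x)$ increases strictly with $\sigma$ and vanishes at $\sigma_{ab}$. So $J_a$ is the set of slopes $\sigma$ at which only $H_a$ attains the maximum of $y-\sigma x$. Within $H_a$, a vertex is the unique maximizer when $\sigma$ lies strictly between the slopes of its two edges, taken as infinite at the ends of the chain. It remains a hull vertex exactly when this interval meets $J_a$. The remaining vertices of $H_a$ are therefore consecutive, and two binary searches find them.

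\item Compute prefix sums of the lengths of these subchains by repeated doubling.

\item Each core collects the pieces of subchains that belong to its segment of the new chain, locating each piece by binary search in the prefix sums. Then all cores write their segments. A core has at most $K$ pieces. There are at most $2P$ pieces in all, since each ends a subchain or a segment.
\end{enumerate}
Treating each step of a search as a task, Steps~1--3 have $O(Pk\lambda)$ tasks in $O(\lambda)$ stages. By Lemmas~\ref{copy} and~\ref{tasks}, the round takes time $O(K\lambda)$ and incurs
\[ O\Big(Pk\lambda+\frac NB\Big)=O\Big(\frac NB\cdot\frac{\lambda}{\log k}\Big) \]
misses, because $k\log k\le K/B$ and $\lambda\ge\log k$. The value of $\lambda$ doubles from one round to the next and never exceeds $\log N$, so these values sum to $O(\log n)$. Since $4\log k\ge\log M$, all rounds together take time $O(\frac np\log n)$ and $O(\frac nB\log_M n)$ misses.
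\end{proof}

\section{Future Work}
The term $\log n\log\log n$ comes only from merging the samples, and it matters only when $p>n/\log\log n$. It would be interesting to remove it without lengthening the proof. Our argument uses both the value of $p$ and synchronous steps, and we do not know an equally short one for the resource oblivious setting of~\cite{CR}.

\end{document}
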